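\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\sign}{sign}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Poly}{\mathrm{Poly}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\title{Logistic Regression with Continuous Covariates:\\ Tight Bounds and Infinitely Many Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan, Koren and Levy showed that proper logistic regression over a ball of radius $D$ has regret of order $T^{1/3}$ in one dimension and $\sqrt T$ in higher dimensions, until the horizon $T$ becomes exponential in $D$. Their hard distributions consist of two or three atoms. We determine how far these rates improve when the covariates have a bounded density and the labels remain arbitrary. Fast rates are still impossible, but both exponents drop: the regret becomes $T^{1/4}$ and $T^{2/5}$. We also find the exponent for polynomial features of every degree in any number of variables. With a single covariate, each added degree changes it, along the sequence $\frac27,\frac25,\frac5{12},\frac49,\frac9{20},\ldots$ In particular, fitting a slope and an intercept has minimax convergence rate $T^{-5/7}$. The bounds are tight up to factors polynomial in $D$, both for i.i.d.\ data and against adaptive smoothed adversaries.
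\end{abstract}

\section{Introduction}

Logistic regression is often applied to continuous measurements, such as a dose, an age, or the score of a classifier that is being recalibrated. The logistic model is rarely exactly right for such data. One then asks for a coefficient vector whose loss is nearly the smallest among vectors of norm at most $D$.

Two general guarantees are available for this task. Gradient descent has regret $O(D\sqrt T)$ over $T$ rounds \citep{Z03}, and the Online Newton Step has regret logarithmic in $T$ but exponential in $D$ \citep{HAK07}. Answering a question of \citet{MS12}, \citet*{HKL14} proved that regret $\poly(D)\log T$ is impossible. For horizons below an exponential in $D$, and up to $\poly(D)$ factors, the optimal regret is $T^{1/3}$ in one dimension and $\sqrt T$ in every higher dimension. They concluded that in this range the logistic loss has no advantage over the hinge loss.

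Later work found two ways around this barrier. The first is to predict improperly, with a rule that need not be linear \citep{FKLMS18,MG22}; \citet{MDV21} give further separations between proper and improper learning. The second is to assume a regular design. For Gaussian covariates \citep{OB21}, and for a larger family that includes log-concave ones \citep{CLM24}, maximum likelihood has a fast rate with no exponential factor, even under misspecification.

A large gap separates these designs from the distributions of \citet{HKL14}, which rely on a few precisely placed atoms. The usual way to exclude such examples is to bound the density of the covariates. This is the assumption of smoothed online learning \citep{RST11,HRS21}. Under it, improper forecasters have polylogarithmic log-loss regret for general parametric classes \citep{BHS23}. We therefore ask: \textbf{how much faster can proper logistic regression be when the covariates have a bounded density?}

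We answer this question for linear and polynomial features; see Table~\ref{tab}. In each model the optimal regret is $T^{\kappa}$ and the optimal convergence rate is $T^{\kappa-1}$, for an exponent strictly between $0$ and $\frac12$. To our knowledge, no polynomial lower bound was known under a fixed density bound, and no upper bound with a $\poly(D)$ factor improved on the worst case.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
Model & Previous upper bound & This paper (tight) & $r$\\
\hline\hline
$\Lin(1)$ & $T^{1/3}$ & $T^{1/4}$ & $3/2$\\
$\Lin(d)$, $d\ge2$ & $\sqrt T$ & $T^{2/5}$ & $3$\\
\hline
$\Poly(1,1)$ & $\sqrt T$ & $T^{2/7}$ & $5/3$\\
$\Poly(1,k)$, $k$ even & $\sqrt T$ & $T^{k/(2k+1)}$ & $k+1$\\
$\Poly(1,k)$, $k\ge3$ odd & $\sqrt T$ & $T^{(2k-1)/(4k)}$ & $k+1/2$\\
$\Poly(d,k)$, $d\ge2$ & $\sqrt T$ & $T^{2k/(4k+1)}$ & $2k+1$\\
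\hline
\end{tabular}
\caption{Regret $T^\kappa$ under a fixed density bound, for $T\le e^{cD}$ and up to $\poly(D)$ factors. $\Lin(d)$ has $d$ covariates and no intercept. $\Poly(d,k)$ has all monomials of degree at most $k$ in $d$ covariates. In every row $\kappa=(r-1)/(2r-1)$. The previous bounds are from \citet{HKL14} in the first row and \citet{Z03} in the others.}
\label{tab}
\end{table}

Thus the negative answer to McMahan and Streeter persists for continuous covariates. The comparison with the hinge loss changes, because the hinge loss has regret $\Omega(\sqrt T)$ even for uniform covariates. Moreover, the single phase transition found by \citet{HKL14} becomes an infinite sequence: for polynomials in one variable, the exponent strictly increases with the number of parameters, by a rule that depends on its parity.

Two further results locate the boundary of this phenomenon. If the covariates are smoothed by additive uniform noise, the regret is logarithmic, so two standard models of smoothed analysis are polynomially apart here. If there is no smoothing at all, a slope and an intercept can be learned with regret $\poly(D)T^{1/3}\log T$, although there are two parameters. This is the problem solved in online Platt scaling \citep{GR23}.

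All the exponents come from one question. If the gradient noise at the optimum is $V$ in some direction, how small can the curvature in that direction be? We show that the answer is $V^r$, with $r$ as in Table~\ref{tab}. Our contribution is this inequality and the examples that attain it. To turn them into rates we use the perturbation argument of \citet{HKL14} and the theory of Bernstein conditions \citep{BM06,vE15}.

Section~\ref{sec:setting} sets up the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} present the lower and upper bounds, Section~\ref{sec:proofs} contains the full proofs, and Section~\ref{sec:summary} lists open questions.

\section{Setting and Background}\label{sec:setting}

\subsection{Stochastic Logistic Regression}

An example is a pair $(s,y)$, with a covariate $s$ in the unit ball of $\reals^d$ and a label $y\in\{\pm1\}$. A \emph{model} is a feature map $\phi$ into the unit ball of $\reals^n$. In $\Lin(d)$ we take $\phi(s)=s$. In $\Poly(d,k)$, where $k\ge1$, the vector $\phi(s)$ lists the $n=\binom{d+k}{k}$ monomials of degree at most $k$, divided by $\sqrt n$. Following \citet{HKL14}, we write
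\[
x=y\phi(s),\qquad \ell(w,x)=\log(1+e^{x\cdot w}),\qquad \W=\{w\in\reals^n:\|w\|\le D\},
\]
with $D\ge1$. A positive value of $x\cdot w$ is thus a misclassification.

Let $\mu$ be the uniform distribution on the unit ball of $\reals^d$. The \emph{density} of a measure on examples means the density of its $s$-marginal with respect to $\mu$. For $\rho\ge1$, let $\cP_\rho$ be the convex set of distributions with density at most $\rho$. The labels are unrestricted.

An algorithm receives $T$ independent examples from an unknown $\D\in\cP_\rho$ and returns $\bar w\in\W$. Its excess loss is $L(\bar w)-\min_{\W}L$, where $L(w)=\E_\D[\ell(w,x)]$.

\subsection{Online Logistic Regression}

In round $t$ the player picks $w_t\in\W$. The adversary, knowing $w_t$ and the past, picks $\D_t\in\cP_\rho$, and an example is drawn from $\D_t$ and revealed. We measure the expected regret
\[
\E\Big[\sum_{t=1}^T\ell(w_t,x_t)-\min_{w\in\W}\sum_{t=1}^T\ell(w,x_t)\Big].
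\]

\subsection{Analytic and Information-theoretic Tools}

Constants $c,C>0$, and those hidden in $O,\Omega,\Theta$, depend only on the model. We write $A\lesssim B$ for $A\le C(\rho D)^C B$.

Let $\sigma(z)=1/(1+e^{-z})$. We will use that $\sigma(z)\le e^z$, that $\sigma'(z)=\sigma(z)\sigma(-z)\le e^{-|z|}$, and that $\log\sigma$ and $\log\sigma'$ are $1$-Lipschitz. Given a point $w$ and a unit vector $u$, put
\[
P(s)=w\cdot\phi(s),\qquad Q(s)=u\cdot\phi(s),\qquad z=yP(s).
\]
The \emph{noise} and the \emph{curvature} at $w$ in direction $u$ are
\[
V=\E[\sigma(z)^2Q(s)^2],\qquad H=\E[\sigma'(z)Q(s)^2].
\]
The next lemma isolates the two-point argument of \citet{HKL14}. We prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:two}
Suppose that under $\D$ we have $\nabla L(w_0)=0$, where $\|w_0\|\le D-1$, and that $V\ge1/T$ at $w_0$ in some direction. There are distributions $\D_+,\D_-\le\frac54\D$ such that every algorithm has, on one of them, expected excess loss at least
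\[
c\min\Big\{\sqrt{V/T},\ \frac{V}{TH}\Big\}.
\]
\end{lemma}

We also use the small-ball inequality for polynomials \citep{CW01}. If $G$ has degree at most $j\ge1$ and its coefficient vector has norm at least one, then $\mu(|G|\le t)\le C_{d,j}\,t^{1/j}$ for all $t>0$. Taking $t=(M/(2C_{d,j}\rho'))^j$ shows that a measure $\alpha$ of mass $M$ and density at most $\rho'$ satisfies
\begin{equation}\label{eq:small}
\int G^2\,d\alpha\ \ge\ c_{d,j}\,M\,(M/\rho')^{2j}.
\end{equation}
This also holds, trivially, for $j=0$.

\section{Lower Bounds for Continuous Covariates}\label{sec:lower}

\subsection{Lower Bound for Stochastic Optimization}

Fix a model, take $r$ from Table~\ref{tab}, and let $\kappa=(r-1)/(2r-1)$.

\begin{theorem}\label{thm:lower}
Let $\rho\ge2$ and $C\le T\le e^{cD}$. For every algorithm there is a distribution in $\cP_\rho$ on which its expected excess loss is $\Omega(T^{\kappa-1}/\log^2T)$.
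\end{theorem}

We first describe the idea. Examples that are misclassified by a wide margin contribute noise and almost no curvature. At the optimum their gradient has to be cancelled by other examples, and these do contribute curvature. We hide the latter near the zeros of $Q$. The density bound prevents us from placing them exactly on the zeros, and $r$ measures what this costs.

\begin{lemma}\label{lem:hard}
Let $T\ge C$ and $\eps=T^{-1/(2r-1)}$. There are a distribution in $\cP_{8/5}$, a point $w_0$ with $\nabla L(w_0)=0$ and $\|w_0\|=O(\log T)$, and a direction in which
\[
V=\Omega(\eps/\log^2T),\qquad H=O(\eps^r).
\]
\end{lemma}

\begin{proof}[Proof (sketch)]
Take a small set and its mirror image across the decision boundary, with opposite labels. Their joint gradient is nearly a multiple of a derivative of $\phi$. An interpolation formula lets us cancel it exactly using only widely misclassified examples.

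In several variables both sets lie in a thin slab, on whose central hyperplane $Q$ vanishes to order $k$. In one variable the sets are intervals, and they must share the $k$ roots of $Q$. For even $k$ each receives half. For odd $k$ we merge the two intervals. For a slope and an intercept a different example does better: all the relevant examples lie on one side of the boundary, at margin about $\frac27\log T$. Section~\ref{sec:hard} gives the full proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:two} to the distribution of Lemma~\ref{lem:hard}. The assumptions on $T$ give $\|w_0\|\le D-1$ and, since $2r-1\ge2$, also $V\ge1/T$. The distributions $\D_\pm$ have density at most $\frac54\cdot\frac85=2$. Finally, $\sqrt{\eps/T}=\eps^{1-r}/T=T^{\kappa-1}$.
\end{proof}

\subsection{Lower Bound for Online Optimization}

The adversary may use the same distribution in every round. By convexity, the expected excess loss of the player's average iterate is then at most the expected regret divided by $T$. This gives the following.

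\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lower}, every online algorithm has expected regret $\Omega(T^\kappa/\log^2T)$ against some i.i.d.\ adversary in $\cP_\rho$.
\end{corollary}

\section{Upper Bounds for Continuous Covariates}\label{sec:upper}

We now show that none of these exponents can be raised, even by an adaptive adversary. Note that in the range of Theorem~\ref{thm:lower}, factors of $\log T$ are $O(D)$.

\begin{theorem}\label{thm:upper}
For all $D,\rho\ge1$ and $T\ge2$, Algorithm~\ref{alg} with $\cP=\cP_\rho$ and a suitable $\eta$ has expected regret $\lesssim T^\kappa\log T$. In the stochastic setting, empirical risk minimization over $\W$ has expected excess loss $\lesssim T^{\kappa-1}\log T$.
\end{theorem}

Let $w^*$ minimize $L$ over $\W$. Then $\nabla L(w^*)=-\lambda w^*$ for some $\lambda\ge0$, where $\lambda=0$ unless $\|w^*\|=D$. The theorem rests on a converse to Lemma~\ref{lem:hard}.

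\begin{lemma}\label{lem:key}
For every $\D\in\cP_\rho$ and every direction, the noise and curvature at $w^*$ satisfy
\begin{equation}\label{eq:key}
V^r\ \lesssim\ H+\lambda .
\end{equation}
\end{lemma}

\begin{proof}[Proof (sketch)]
Optimality in the direction of $w^*$ forces a fraction $\Omega(1/D)$ of the gradient weight to come from examples that contribute curvature. In several variables, \eqref{eq:small} then finishes the proof. For polynomials in one variable we also use optimality with respect to the intercept. This yields two separated clusters of examples, and we optimize over all ways of dividing the roots of $Q$ between them. See Section~\ref{sec:key}.
\end{proof}

The algorithm is exponential weights on a net, with a proper prediction chosen by a minimax rule. It is the aggregating algorithm for stochastically mixable problems of \citet{vE15}.

\begin{algorithm}[H]
\caption{Proper aggregation against a class of distributions}\label{alg}
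\begin{algorithmic}
\STATE \textbf{Input}: a convex class $\cP$, a rate $\eta>0$, a $(1/T)$-net $\cN\subset\W$ with $|\cN|\le(3DT)^n$
\FOR{$t=1,\ldots,T$}
\STATE let $\pi_t(v)\propto\exp\big(-\eta\sum_{\tau<t}\ell(v,x_\tau)\big)$ for $v\in\cN$
\STATE play the least-norm minimizer over $w\in\W$ of
$\ \sup_{\D\in\cP}\E_{x\sim\D}\E_{v\sim\pi_t}\,e^{\eta(\ell(w,x)-\ell(v,x))}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reduce}
Let $\cP$ be a convex class of distributions on which \eqref{eq:key} holds uniformly, with some exponent $r\ge1$. Then both conclusions of Theorem~\ref{thm:upper} hold for $\cP$, with $\kappa=(r-1)/(2r-1)$.
\end{lemma}

Lemma~\ref{lem:reduce} is proved in Section~\ref{sec:reduce}. Together with Lemma~\ref{lem:key} it gives Theorem~\ref{thm:upper}. The same tools yield the comparisons announced in the introduction, which we prove in Section~\ref{sec:compare}.

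\begin{theorem}\label{thm:compare}
Let $T\ge2$.
\begin{enumerate}
\item[(a)] Fix $\zeta\in(0,1]$. Suppose each covariate is an adversarial point of norm at most $1-\zeta$ plus independent uniform noise from the ball of radius $\zeta$. The label may depend on the noise. Then every model admits expected regret $\poly(D/\zeta)\log T$.
\item[(b)] With no restriction on the covariates, $\Poly(1,1)$ admits regret $\poly(D)T^{1/3}\log T$. For $C\le T\le e^{cD}$, every algorithm has worst-case expected regret $\Omega(T^{1/3})$.
\item[(c)] For the hinge loss $\max\{0,1+x\cdot w\}$, every model has minimax expected regret $\Omega(\sqrt T)$, even when $\rho=1$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:hard}}\label{sec:hard}

Throughout, $T$ is large. Note that $\eps^r\ge1/T$.

\paragraph{Step 1: From a signed density to a distribution.}
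Suppose we have $P=w_0\cdot\phi$, a set $U$ and a function $\psi$ such that, with $z=\sign(\psi)P$,
\begin{equation}\label{eq:design}
\mu(U)\ge\tfrac34,\qquad |P|\ge\log T\ \text{ on }U,\qquad \int\psi\phi\,d\mu=0,\qquad |\psi|\le C_0\,\sigma(z)
\end{equation}
for a constant $C_0$. We build a distribution in two parts. The first has density $|\psi|/(4C_0\sigma(z))\le\frac14$ and label $y=\sign\psi$. Its contribution to $\nabla L(w_0)$ is $\int\psi\phi\,d\mu/(4C_0)=0$.

The remaining mass is uniform on $U$, with $\Pr[y\mid s]=\sigma(-yP(s))$. Its gradient vanishes at each $s$, because $\sum_y y\,\sigma(-yP)\sigma(yP)=0$. Its curvature is at most $1/T$.

The total density is at most $\frac14+\frac43\le\frac85$. We have $\nabla L(w_0)=0$, and in every direction
\begin{equation}\label{eq:VH}
V\ge c\int|\psi|\,\sigma(z)\,Q^2d\mu,\qquad
H\le C\int|\psi|\,\sigma(-z)\,Q^2d\mu+\frac1T .
\end{equation}

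\paragraph{Step 2: A slope and an intercept.}
For $\Poly(1,1)$ let $\delta=T^{-1/7}$, so that $\eps=\delta^3$. Put $m=2\log(1/\delta)$ and $K=4\log T$, and define
\[
P(s)=m+Ks,\qquad U=\{|P|\ge\log T\},\qquad
\psi=-\delta^2\,\one_{|s|\le\delta}+K\delta^3\,\one_{1/K\le|s|\le2/K}.
\]
The complement of $U$ has length at most $\frac12$. The function $\psi$ is even and has integral zero, so it is orthogonal to $\phi$. On the inner interval $|z+m|\le1$, so $\sigma(z)=\Theta(\delta^2)$. On the outer intervals $|z-m|\le2$, so $\sigma(z)=\Theta(1)$ and $\sigma(-z)=\Theta(\delta^2)$. Hence \eqref{eq:design} holds. For $Q\propto s$, \eqref{eq:VH} gives $V=\Omega(\delta^3/K^2)$ and $H=O(\delta^5)=O(\eps^{5/3})$.

\paragraph{Step 3: An interpolation formula.}
Now consider any $\Poly(d,k)$, and write $s=(s_1,s')$. Choose distinct nonzero nodes $t_0,\ldots,t_k\in(-\frac12,\frac12)$ such that $\omega(t)=\prod_j(t-t_j)$ has $\omega'(0)=0$. To obtain them, start from any $k+1$ distinct points of $[0,\frac14]$ and translate a critical point of $\omega$ to the origin.

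Let $P_0(t)=-\omega'(t)/\omega(0)$. This polynomial has degree $k$, vanishes at $0$, and is nonzero at the nodes. The Lagrange polynomial $\omega(t)/((t-t_j)\omega'(t_j))$ has derivative $1/(t_j^2P_0(t_j))$ at $0$. So every polynomial $G$ of degree at most $k$ satisfies
\begin{equation}\label{eq:interp}
\partial_1G(0)=\sum_{j=0}^k\frac{G(t_j,0)}{t_j^2\,P_0(t_j)} .
\end{equation}
We regard $P_0$ as a function of $s$ through $s_1$. Fix $0<c_0<\min_j|P_0(t_j)|$ small enough that the subset $U=\{|P_0|>c_0\}$ of the unit ball has $\mu(U)\ge\frac34$.

We claim that there are constants $c_1,C_1>0$ and a closed ball $N$ centered at $\partial_1\phi(0)$ such that every $v\in N$ can be written as
\begin{equation}\label{eq:cone}
v=\int_U\chi_v\,\phi\,d\mu,\qquad \sign\chi_v=\sign P_0,\qquad c_1\le|\chi_v|\le C_1 .
\end{equation}
Let $\mathcal C$ be the convex cone of vectors $\int_U\chi\phi\,d\mu$ with $\chi$ bounded and $\chi P_0\ge0$. Suppose $\partial_1\phi(0)$ is not in its interior. A separating hyperplane then gives a nonzero polynomial $G$ of degree at most $k$ with $\partial_1G(0)\le0$ and $GP_0\ge0$ on $U$. In particular,
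\[
G(t_j,s')/P_0(t_j)\ge0\qquad\text{for all $j$ and all }\|s'\|\le\tfrac12 .
\]
By \eqref{eq:interp}, $G(t_j,0)=0$ for all $j$. The coefficient of $s_1^k$ in $G(\cdot,s')$ equals $\sum_jG(t_j,s')/\omega'(t_j)$. It does not depend on $s'$, so it is zero. All terms of this sum have the same sign, so $G(t_j,s')=0$ for all $j$ and all $\|s'\|\le\frac12$. Hence $G=0$, a contradiction.

Thus $\partial_1\phi(0)$ is interior to a simplex contained in $\mathcal C$. Taking convex combinations, the points of this simplex are represented by uniformly bounded functions $\chi$. For $N$ and $c_1$ small, the simplex contains $v-c_1\int_U\sign(P_0)\phi\,d\mu$ for all $v\in N$. This proves \eqref{eq:cone}.

\paragraph{Step 4: The remaining models.}
Let $K=(\log T)/c_0$ and $P=KP_0$. Fix $c_2\in(0,1)$ such that $\partial_1\phi(s)\in N$ whenever $\|s\|\le c_2$. Take a set $S\subset\{0<s_1\le2/K,\ \|s\|\le c_2\}$ of positive measure, and let $S'$ be its reflection in $\{s_1=0\}$. Then
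\[
\int(\one_S-\one_{S'})\phi\,d\mu=\int_S\int_{-s_1}^{s_1}\partial_1\phi(t,s')\,dt\,d\mu=qv,
\qquad\text{where } q=2\int_Ss_1\,d\mu,
\]
and $v\in N$ by convexity. Set
\[
\psi=\one_{S'}-\one_S+q\,\chi_v\one_U ,
\]
so that $\int\psi\phi\,d\mu=0$. Since $P_0(0)=0$, we have $|P|=O(1)$ on $S\cup S'$, and this set is disjoint from $U$. On $U$ we have $z=|P|\ge\log T$. So \eqref{eq:design} holds. By \eqref{eq:small}, $\int_UQ^2d\mu\ge c$ in every direction, and \eqref{eq:VH} becomes
\[
V\ge cq,\qquad H\le C\int_{S\cup S'}Q^2d\mu+\frac CT .
\]
We choose $S$ and $Q$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l|l}
 & $S$ & $Q\propto$ & $q$ & $\int_{S\cup S'}Q^2$\\
\hline
$d\ge2$ & $0<s_1\le\frac1K,\ |s_2|\le\eps,\ \|s\|\le c_2$ & $s_2^k$ & $\Theta(\eps/K^2)$ & $O(\eps^{2k+1})$\\
$d=1$, $k$ even & $\frac1K\le s\le\frac1K+\eps$ & $(s^2-K^{-2})^{k/2}$ & $\Theta(\eps/K)$ & $O(\eps^{k+1})$\\
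$d=1$, $k$ odd & $0<s\le\sqrt\eps$ & $s^k$ & $\Theta(\eps)$ & $O(\eps^{k+1/2})$
\end{tabular}
\end{center}
Together with Step 2, this settles the polynomial models. For $k=1$, neither $P$ nor $Q$ has a constant term, and $\psi$ is orthogonal to all linear functions. The first and third rows therefore also settle $\Lin(d)$, with $r=3$ and $r=\frac32$ respectively. In all cases $\|w_0\|=O(\log T)$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

Let $h=H+\lambda$. Define a measure $\nu\le\D$ by $d\nu=\sigma(z)\,d\D$, and let $p\le1$ be its mass. Then
\begin{equation}\label{eq:nu}
\int y\phi(s)\,d\nu=-\lambda w^*,\qquad V\le\int Q^2d\nu\le p,\qquad H=\int\sigma(-z)Q^2d\nu .
\end{equation}
The inner product of the first identity with $w^*$ gives $\int z\,d\nu\le0$. Since $|z|\le D$, it follows that $\nu(z>1)\le D\,\nu(z\le0)$. Using also $\sigma(-1)\ge\frac14$, we get
\begin{equation}\label{eq:radial}
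\nu(z\le1)\ge\frac p{D+1},\qquad \int_{z\le1}Q^2d\nu\le4h .
\end{equation}

\subsubsection{Several covariates, or no intercept}

If $d\ge2$, apply \eqref{eq:small} to the restriction of $\nu$ to $\{z\le1\}$. By \eqref{eq:radial}, $h\gtrsim p^{2k+1}\ge V^{2k+1}$. This covers $\Poly(d,k)$ and, with $k=1$, also $\Lin(d)$.

For $\Lin(1)$, assume by symmetry that $w^*\ge0$, and let $A=\int_{x<0}|x|\,d\nu$. Since $\int x\,d\nu\le0$, we have $V\le\int|x|\,d\nu\le2A$. Also $\int_{x<0}x^2d\nu\le2h$. Splitting at $|x|=\theta$ gives $A\le\rho\theta^2+2h/\theta$. The choice $\theta=h^{1/3}$ yields $V^{3/2}\lesssim h$.

\subsubsection{Polynomials in one covariate}\label{sec:uni}

Since $\sigma(z)\le e^D\sigma(-z)$, we always have $V\le e^Dh$. If $V\le e^{-2D}$, then $V^r\le V^{3/2}\le h$. So assume $V>e^{-2D}$. Note that $|P'|\le kD$ and $|Q'|\le k$ on $[-1,1]$.

\paragraph{Step 1: The first cluster.}
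Cover $[-1,1]$ by $O(D)$ closed subintervals of length at most $1/(kD)$. By \eqref{eq:radial}, one of them, $J$, has $\nu(z\le1,\ s\in J)\gtrsim p$. Let $a\in J$ be a median of $s$ under this part of $\nu$. Put $m=|P(a)|$ and $\Lambda=e^m\ge1$, and define
\[
\alpha=\Lambda\cdot\nu|_{\{z\le1,\ s\in J\}},\qquad \beta=\nu|_{\{z\le m+1\}} .
\]
On the first set $z\le2-|z|\le3-m$, so $\sigma(z)\le e^3/\Lambda$. On the second, $\sigma(-z)\ge1/(4\Lambda)$. Therefore
\begin{equation}\label{eq:ab}
\alpha\le e^3\D,\qquad \beta\le\D,\qquad
h\ge\frac1{4\Lambda}\max\Big\{\int Q^2d\alpha,\ \int Q^2d\beta\Big\}.
\end{equation}
Both $\alpha(s\le a)$ and $\alpha(s\ge a)$ are $\gtrsim\Lambda p$.

\paragraph{Step 2: Noise forces spread.}
Let $q=\int|s-a|\,d\beta\le2$. We claim that $V\lesssim q+h$.

The polynomial $P-P(a)$ belongs to the model, and its coefficient vector has norm $O(D)$. So \eqref{eq:nu} gives
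\[
\int y\,\big(P(s)-P(a)\big)\,d\nu\ \lesssim\ \lambda .
\]
The integrand is at least $z-m>1$ on $\{z>m+1\}$, and at least $-kD|s-a|$ elsewhere. Hence $\nu(z>m+1)\lesssim q+h$.

Next, $Q(a)^2\le2Q(s)^2+4k^2|s-a|$, and the same holds with $a$ and $s$ exchanged. Integrating the first inequality against $\nu$ over $\{z\le1\}$ and using \eqref{eq:radial} gives $p\,Q(a)^2\lesssim h+q$. Integrating the second against $\beta$ then gives $\int Q^2d\beta\lesssim h+q$. The claim follows, because $V\le\int Q^2d\beta+\nu(z>m+1)$.

If $q\le h$ we are done, since $V^r\le V$. Otherwise $q\gtrsim V>e^{-2D}$, so $\log(8/q)\lesssim1$. It remains to prove $h\gtrsim q^r$.

\paragraph{Step 3: The second cluster.}
Points with $|s-a|\le q/2$ contribute at most $q/2$ to $q$. The other points are covered by $O(\log(8/q))$ intervals $a\pm[\Delta,2\Delta]$ with $\Delta\in\{1,\frac12,\frac14,\ldots\}$. One of these contributes $\gtrsim q$. By symmetry suppose it is $I=[a+\Delta,a+2\Delta]$, and let $b=\beta(I)\le p$. Then
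\begin{equation}\label{eq:b}
b\Delta\gtrsim q,\qquad \alpha(s\le a)\gtrsim\Lambda b .
\end{equation}

\paragraph{Step 4: Dividing the roots.}
There are real numbers $t_1,\ldots,t_k$ such that
\begin{equation}\label{eq:roots}
|Q(s)|\ge c\prod_{l=1}^k|s-t_l|\qquad\text{on }[-1,1].
\end{equation}
To see this, write $Q$ as a scalar times $k$ complex factors $As+B$ with $\max\{|A|,|B|\}=1$, allowing $A=0$. The scalar has modulus at least $c$, because $\|u\|=1$. If $|A|\le\frac12$, then $|As+B|\ge\frac12\ge\frac12|s|$. Otherwise $|As+B|\ge\frac12|s+\mathrm{Re}(B/A)|$.

Let $j$ be the number of $t_l$ that are at most $a+\Delta/2$, and let $i=k-j$. These $j$ points are at distance at least $\Delta/2$ from $I$. The other $i$ are at distance at least $\Delta/2$ from $\{s\le a\}$. On each of the two sets, apply \eqref{eq:small} to the product of the remaining factors. With \eqref{eq:ab} and \eqref{eq:b}, this gives
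\begin{equation}\label{eq:twobounds}
h\gtrsim\Lambda^{2j}\,b^{2j+1}\Delta^{2i},\qquad\qquad
h\gtrsim\Lambda^{-1}\,b^{2i+1}\Delta^{2j}.
\end{equation}

\paragraph{Step 5: Computing the exponent.}
We have $b\le\rho\Delta$ and $\Delta\le1$. Hence, for $0\le\gamma\le2k+1$,
\[
b^{\gamma}\Delta^{2k+1-\gamma}\ \gtrsim\ (b\Delta)^{\max\{\gamma,\,k+1/2\}} .
\]
Indeed, the ratio of the two sides is $(\Delta/b)^{k+1/2-\gamma}$ if $\gamma\le k+\frac12$, and $\Delta^{2k+1-2\gamma}$ otherwise. Now $r\ge k+\frac12$ and $q\lesssim b\Delta\le1$. So it suffices to show $h\gtrsim b^\gamma\Delta^{2k+1-\gamma}$ for some $0\le\gamma\le r$.

If $j\le i$, the first bound in \eqref{eq:twobounds} gives $\gamma=2j+1$. This is at most $k+1$ for even $k$, and at most $k$ for odd $k$.

If $j>i$, take the geometric mean of the two bounds with weights $\frac1{2j+1}$ and $\frac{2j}{2j+1}$. The factor $\Lambda$ cancels, and we obtain
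\[
\gamma=2i+2-\frac{2i+1}{2j+1}.
\]
If $j\ge i+2$, then $\gamma\le k$. If $j=i+1$, then $k$ is odd and $\gamma=k+1-\frac{k}{k+2}$. This equals $\frac53$ for $k=1$, and is at most $k+\frac12$ for $k\ge3$. In every case $\gamma\le r$. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{sec:reduce}

Step 1 uses the self-concordance bound of \citet{B10}. Steps 2 and 3 follow \citet{vE15}, and are included for completeness.

\paragraph{Step 1: A Bernstein condition.}
Fix $\D\in\cP$ and $w=w^*+\theta u\in\W$, where $\|u\|=1$ and $0\le\theta\le2D$. Let $X_w=\ell(w,x)-\ell(w^*,x)$ and $\xi=\theta\,x\cdot u$. Write $X_w=\sigma(z)\xi+R$. Since $\log\sigma'$ is $1$-Lipschitz,
\[
2D\ \ge\ R\ \ge\ \sigma'(z)\big(e^{-|\xi|}+|\xi|-1\big)\ \ge\ \frac{\sigma'(z)\xi^2}{2+|\xi|}\ \ge\ \frac{\sigma'(z)\xi^2}{4D}.
\]
Also $\E[\sigma(z)\xi]=\lambda\,w^*\cdot(w^*-w)\ge\lambda\theta^2/2$, because $\|w\|\le\|w^*\|$ when $\lambda>0$. Thus $\E X_w\ge\E R$ and $\E X_w\ge\theta^2(H+\lambda)/(4D)$. Using \eqref{eq:key} and $\theta,\E X_w\le2D$, we get
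\[
\E X_w^2\ \le\ 2\theta^2V+4D\,\E R\ \le\ B\,(\E X_w)^{1/r}
\]
for some $B$ with $D\le B\lesssim1$ that does not depend on $\D$ or $w$.

Take $\eta=T^{-\kappa}/(2B)$, so that $|\eta X_w|\le1$. We have $e^{-t}\le1-t+t^2$ for $|t|\le1$, and
\[
T^{-\kappa}(\E X_w)^{1/r}=(T^{\kappa-1})^{1-1/r}(\E X_w)^{1/r}\le T^{\kappa-1}+\E X_w .
\]
Therefore
\begin{equation}\label{eq:central}
\E\,e^{-\eta X_w}\ \le\ \exp\Big(\frac\eta2\big(T^{\kappa-1}-\E X_w\big)\Big)\qquad\text{for all }w\in\W .
\end{equation}

\paragraph{Step 2: Regret.}
The double expectation in Algorithm~\ref{alg} is continuous and convex in $w$ on the compact set $\W$, and affine in $\D$ on the convex set $\cP$. By the minimax theorem \citep{F53}, the minimum and the supremum can be exchanged. For a given $\D$, the choice $w=w^*$ has value at most $\exp(\eta T^{\kappa-1}/2)$, by \eqref{eq:central}. So $w_t$ has at most this value for every $\D\in\cP$. It follows that
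\[
Z_t=\sum_{v\in\cN}\exp\Big(\eta\sum_{\tau\le t}\big(\ell(w_\tau,x_\tau)-\ell(v,x_\tau)\big)\Big)
\]
satisfies $\E[Z_t\mid\text{past}]\le Z_{t-1}\exp(\eta T^{\kappa-1}/2)$. By Jensen's inequality, the expected regret against the best point of $\cN$ is at most
\[
\Gamma=\eta^{-1}\log|\cN|+T^\kappa/2\ \lesssim\ T^\kappa\log T .
\]
Passing from $\cN$ to $\W$ adds at most $1$.

\paragraph{Step 3: Empirical risk minimization.}
For i.i.d.\ data, \eqref{eq:central} and the same use of Jensen's inequality give
\[
\E\max_{v\in\cN}\Big\{\frac T2\big(L(v)-L(w^*)\big)-\sum_{t=1}^TX_v(x_t)\Big\}\le\Gamma .
\]
The net point $v$ nearest to the empirical minimizer has $\sum_tX_v(x_t)\le1$. So the expected excess loss of the empirical minimizer is at most $(2\Gamma+3)/T$. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}\label{sec:compare}

\paragraph{Part (a).}
The admissible distributions form a convex subset of $\cP_\rho$ with $\rho=\zeta^{-d}$. By Lemma~\ref{lem:reduce}, it suffices to prove \eqref{eq:key} with $r=1$. Since $\sigma'$ is even and $\sigma(z)\le4\sigma'(z)$ for $z\le1$, \eqref{eq:radial} gives $V\le p\lesssim\E\,\sigma'(P(s))$.

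The law of $s$ is a mixture of uniform laws on balls of radius $\zeta$. Condition on one ball, and shrink it by the factor $1/D$ toward a point where $\sigma'(P)$ is largest. The shrunken ball has conditional probability $D^{-d}$. On it, $\sigma'(P)$ is within a constant factor of its maximum, because $P$ is $O(D)$-Lipschitz. By \eqref{eq:small}, the conditional mean of $\sigma'(P)Q^2$ is $\gtrsim$ that of $\sigma'(P)$. Averaging over the balls gives $H\gtrsim V$.

\paragraph{Part (b).}
Here $\lesssim$ hides only a factor $\poly(D)$, and we prove \eqref{eq:key} with $r=2$. The argument of Section~\ref{sec:uni}, up to and including \eqref{eq:roots}, does not use the density bound. For $k=1$, \eqref{eq:roots} shows that $|Q|\ge c\Delta$ either throughout $I\cap[-1,1]$ or throughout $[-1,a]$. In both cases \eqref{eq:ab} and \eqref{eq:b} give $h\gtrsim b\Delta^2/\Lambda$. They also give $\Lambda b\lesssim1$, since $\alpha$ has mass at most $e^3$. Hence $h\gtrsim(b\Delta)^2\gtrsim V^2$, and Lemma~\ref{lem:reduce} applies to the class of all distributions.

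For the lower bound we symmetrize the one-dimensional example of \citet{HKL14}. Let $\delta=T^{-1/3}$ and $P(s)=s\log T$. Give probability $1/(16\sigma(z))$ to each of the examples $\pm(\delta,-1)$, and probability $\delta/(16\sigma(z))$ to each of $\pm(1,1)$. Their gradients cancel. Put the remaining mass at $s=1$, with $\Pr[y\mid s]=\sigma(-yP(1))$. For $Q\propto s$ we have $V=\Omega(\delta)$ and $H=O(\delta^2)$. Lemma~\ref{lem:two} gives excess loss $\Omega(T^{-2/3})$, and hence regret $\Omega(T^{1/3})$.

\paragraph{Part (c).}
Fix a unit vector $u$ and let $\theta=1/(4\sqrt T)$. Under $\D_\pm$, let $s\sim\mu$ and $\Pr[y\mid s]=(1\pm\theta yQ(s))/2$. The expected hinge losses satisfy $L_+(w)+L_-(w)\ge2$ for all $w$, while $L_\pm(\mp u)=1-\theta\int Q^2d\mu$. So the two excess losses of any $w$ sum to $\Omega(\theta)$. The testing argument at the end of Appendix~\ref{app}, with $g=yQ(s)$, gives excess loss $\Omega(1/\sqrt T)$, and hence regret $\Omega(\sqrt T)$. \qed

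\section{Summary and Open Questions}\label{sec:summary}

A bounded density improves the rates of \citet{HKL14} by a power of $T$, and we have identified that power for all linear and polynomial models. In none of them does it restore a fast rate. The hard densities vanish on part of the domain and use narrow clusters, two features that regular designs and additive noise keep under control.

Our bounds are tight in the exponent of $T$ only. We have not optimized the powers of $D$ and $\rho$, and our constants depend on $d$ and $k$. The stochastic rate is attained by a convex program, but we do not claim that Algorithm~\ref{alg} is efficient. Can a Newton-type method attain the same regret without knowing $\rho$? It would also be interesting to know how the exponents change when the density is required to be H\"older continuous.

\appendix

\section{Proof of Lemma~\ref{lem:two}}\label{app}

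Let $g=\sigma(z)\,x\cdot u$. Then $|g|\le1$, $\E g=0$ and $\E g^2=V$. Put $\theta=1/(4\sqrt{VT})\le\frac14$ and $d\D_\pm=(1\pm\theta g)\,d\D$. The corresponding expected losses satisfy $L_++L_-=2L\ge2L(w_0)$.

For $\tau\in(0,1]$, both points $w_0\pm\tau u$ lie in $\W$. So for every $w\in\W$, the sum of the two excess losses is at least
\begin{align*}
&2L(w_0)-L_+(w_0-\tau u)-L_-(w_0+\tau u)\\
&\quad=\theta\,\E\big[g\cdot\big(\ell(w_0+\tau u,x)-\ell(w_0-\tau u,x)\big)\big]
-\big(L(w_0+\tau u)+L(w_0-\tau u)-2L(w_0)\big)\\
&\quad\ge\frac2e\,\theta\tau V-e\,\tau^2H .
\end{align*}
The last line uses the mean value theorem and the Lipschitz property of $\log\sigma$ and $\log\sigma'$. With $\tau=\min\{1,\theta V/(e^2H)\}$, the sum is at least
\[
\Gamma=\frac{\theta\tau V}{e}\ \ge\ c\min\Big\{\sqrt{V/T},\ \frac V{TH}\Big\}.
\]
On the other hand,
\[
\mathrm{KL}(\D_+\,\|\,\D_-)\ \le\ \E\,\frac{(2\theta g)^2}{1-\theta g}\ \le\ \frac{16}3\,\theta^2\,\E g^2\ \le\ \frac1{3T}.
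\]
By Pinsker's inequality, the two laws of the algorithm's output are within total variation distance $\frac12$. They therefore dominate a common measure of mass at least $\frac12$. Excess losses are nonnegative, so the two expected excess losses sum to at least $\Gamma/2$, and one of them is at least $\Gamma/4$. \qed

\end{document}
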